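# A SHORT PROOF OF SHARP ADAPTATION FOR DENSITY ESTIMATION IN THE BASIS OF JACOBI POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

Rudzkis and Radavičius proved that a single density estimator satisfies the exact local mean-square risk bound for a whole family of smoothness classes defined through Jacobi expansions. We give a short, self-contained proof of this theorem in full generality. A deterministic inequality reduces the shrinkage of a block of coefficients to the estimation of its Euclidean norm, and the latter problem is solved by computing two variances. The argument extends to other orthonormal bases.

*Key words and phrases:* adaptive estimation, locally minimax estimation, Jacobi polynomials, blockwise shrinkage, oracle inequality.

**1. Introduction.** The best linear shrinkage of empirical Fourier coefficients depends on the smoothness of the density and on the variances of the coefficients. Both are unknown, and the problem of adaptation is to do asymptotically as well without them.

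Let $X_1,\dots,X_N$ be independent observations with density $f$ with respect to a probability measure $\mu$ on a set $K$. For an estimator $\hat f$ and a set of densities $W$, put
$$\delta(\hat f,f)=\mathbf E\|\hat f-f\|_2^2,\qquad \delta(\hat f,W)=\sup_{f\in W}\delta(\hat f,f),\qquad \delta(W)=\inf_{\hat f}\delta(\hat f,W),$$
where $\|\cdot\|_2$ is the norm of $L_2(K,\mu)$.

**Definition 1.** We call $f^*$ *adaptive* for a family of sets $W=W(N)$ if $\delta(f^*,W)/\delta(W)\to1$ as $N\to\infty$ for each member of the family.

Take an orthonormal basis $u_0\equiv1,u_1,u_2,\dots$ of $L_2(K,\mu)$ and write $c_j=\int fu_j\,d\mu$. Given a constant $C_1\ge1$, a sequence $b=\{b_k\}_1^\infty$ and numbers $\varepsilon_N\to0$, let
$$W_b=\Big\{f:\ 0\le f\le C_1,\ \int f\,d\mu=1,\ \sum_{j\ge k}c_j^2\le b_k\ \text{ for all }k\ge1\Big\},$$
$$W_{g,b}=\{f\in W_b:\ \|f-g\|_2^2\le\varepsilon_N\}.$$

Exact asymptotics of the minimax $L_2$-risk go back to Pinsker [9]. Adaptation by blockwise shrinkage is due to Efroimovich and Pinsker [6] and, for densities, to Efroimovich [4]. Cavalier and Tsybakov [2] compared blockwise rules with the best monotone weights in the Gaussian model. Sharp oracle inequalities for densities were obtained by Rigollet [11], Dalelane [3] and Efromovich [5]. These three papers work with the bounded functions $e^{itx}$, and [3], [5] rely on exponential inequalities for $U$-statistics. The recent block inequality of Klopp and Noskov [7] treats eigenfunction expansions on manifolds, but its leading constant is 9.

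The subject of this paper is the main theorem of Rudzkis and Radavičius [12], which concerns the sets $W_{g,b}$ in the Jacobi basis. It presents two difficulties. The basis functions need not be uniformly bounded, so higher moments of the empirical coefficients may be large. Also, $N$ times the target risk may grow arbitrarily slowly, so even a remainder of order $N^{-1}\ln N$ is too large.

The proof in [12] is the only one known to us. It estimates the variance, the cut-off and the monotone weights on separate subsamples, and it uses maximal inequalities for partial sums, an analysis of isotonic regression by peeling, and cumulant bounds. With a different estimator, all of these steps can be dropped. The probabilistic part of our proof is Lemma 2, which uses only variances and independence. The only quoted result is Darboux's classical asymptotic formula for Jacobi polynomials.

Several ingredients are borrowed. Slowly growing blocks and the passage from monotone to blockwise constant weights come from [6], [4], [2]. The geometric view of shrinkage goes back to Stein (see [1]), and shrinkage factors built from unbiased estimates of a squared norm appear, for example, in [14]. Thresholds for block energies and the use of two independent estimates to square a small probability both occur in [12]; the second device is related to the median trick of [8]. Lemmas 3 and 4 are versions of facts used in [10], [12], and are proved here in full. The simplification comes from combining Lemmas 1 and 2. Since Lemma 1 holds for every sample point, the dependence between the weights and the coefficients needs no analysis.

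Section 2 gives the statements and the estimator, and Section 3 gives the proofs.

*General notation.* Limits are taken as $N\to\infty$ unless another variable is indicated. The letter $C$ stands for constants that depend only on $C_1$. We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $|J|$ is the cardinality of a set $J$.

**2. Main results.** Let $K=[-1,1]$, and let $d\mu$ be proportional to $(1-x)^\beta(1+x)^\gamma dx$ with $\beta,\gamma>-1$. Let $u_j$ be the orthonormal Jacobi polynomials with positive leading coefficients. The class $\mathcal B$ consists of the positive nonincreasing sequences $b$ such that
$$\lim_{i\to\infty}\ \sup_{k\ge1}\frac{b_{ik}}{b_k}=0.\tag{1}$$
(The condition $b_k=o(1/\ln k)$, also listed in [12], follows from (1).)

Call a nonnegative nonincreasing sequence $\{s_j\}_1^\infty$ *admissible* if $\sum_{j\ge k}s_j\le b_k$ for all $k$. The tail sums of admissible sequences are exactly the nonnegative convex minorants of $b$, and there is a greatest such minorant. Hence one admissible sequence $s^*$ maximizes all tail sums at once. For $g\in W_b$ define
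$$a_g=\frac1\pi\int_{-1}^1\frac{g(x)\,dx}{\sqrt{1-x^2}}>0,\qquad \Delta(g,b)=\frac{a_g}{N}\sum_{j=1}^\infty\frac{s_j^*}{s_j^*+a_g/N}.$$

Let $W_b^\circ$ be the set of those $g$ whose expansion converges to $g$ uniformly and for which $1+\lambda(g-1)\in W_b$ with some $\lambda>1$. By convexity, $W_b^\circ\subset W_b$. The following known result explains the role of $\Delta(g,b)$. We use it only in Corollary 1.

**Theorem 1** ([10]; [12, Theorem 1]). *Let $q=\max(\beta,\gamma)+\frac12\ge0$, $b\in\mathcal B$, $b_k=o(k^{-2q}/\ln k)$ as $k\to\infty$, and $g\in W_b^\circ$. If $\max\{k: b_k\ge k/N\}=o(N\varepsilon_N)$, then $\delta(W_{g,b})/\Delta(g,b)\to1$.*

The next statement is the main result of [12], and it is the theorem we prove.

**Theorem 2.** *There is an estimator $f^*$, depending only on the sample and the basis, such that for every $b\in\mathcal B$, every $g\in W_b$ and every sequence $\varepsilon_N\to0$,*
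$$\delta(f^*,W_{g,b})\le(1+o(1))\,\Delta(g,b).$$

The two theorems together give the following.

**Corollary 1.** *The estimator $f^*$ is adaptive for the family of all sets $W_{g,b}$ that satisfy the hypotheses of Theorem 1.*

**Remark 1.** In [12], Theorem 2 is stated for $g\in W_b^\circ$. Our proof does not need this restriction.

*Construction of the adaptive estimator.* Let $N\ge4$. Divide the positive integers into the blocks
$$J_k=\{j:\ (k-1)^6<j\le k^6\},\qquad k=1,2,\dots,$$
so that $|J_k|\le6k^5$. The true and the empirical coefficients in a block form the vectors
$$\theta_k=(c_j)_{j\in J_k},\qquad Y_k=\Big(\frac1N\sum_{t=1}^Nu_j(X_t)\Big)_{j\in J_k}.$$
Fix four disjoint subsamples of size $n=\lfloor N/4\rfloor\ge N/7$. Let $Y'_{k1},Y''_{k1},Y'_{k2},Y''_{k2}$ be the corresponding vectors of empirical coefficients. We estimate $|\theta_k|$ by the number $\rho_k\ge0$ given by
$$\rho_k^2=\Big(\langle Y'_{k1},Y''_{k1}\rangle\wedge\langle Y'_{k2},Y''_{k2}\rangle-\frac{2k^4}{N}\Big)^+.\tag{2}$$
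For a vector $y$ and a number $\rho\ge0$, set
$$T(y,\rho)=\Big(1\wedge\frac{\rho^2}{|y|^2}\Big)y,\qquad T(0,\rho)=0.$$
The estimator is $f^*=1+\sum_{j\ge1}c_j^*u_j$, where
$$\theta_k^*=(c_j^*)_{j\in J_k}=\begin{cases}T(Y_k,\rho_k),& k\le N^{1/5},\\ 0,& k>N^{1/5}.\end{cases}\tag{3}$$

*Generalization.* Formulas (2) and (3) make sense for any orthonormal basis with $u_0\equiv1$. Consider the following condition.

(U) There is $\psi\in L_1(K,\mu)$ such that, for each $b\in\mathcal B$ and uniformly in $f\in W_b$,
$$\int u_j^2f\,d\mu\to a_f:=\int\psi f\,d\mu>0,\qquad j\to\infty.$$

**Theorem 3.** *With this definition of $a_g$, Theorem 2 holds for every orthonormal basis that satisfies* (U).

This contains the extension of Theorem 2 given in [12, Theorem 3]. Indeed, (U) follows from condition (U1) of that paper, and its conditions (U0) and (U2) are not needed for the upper bound.

**3. Proof.**

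**3.1. Auxiliary results.** Throughout, $f$ is a density bounded by $C_1$. Let $\Sigma_k$ be the covariance matrix of $(u_j(X_1))_{j\in J_k}$. By orthonormality,
$$\langle\Sigma_kz,z\rangle\le\int\Big(\sum_{j\in J_k}z_ju_j\Big)^2f\,d\mu\le C_1|z|^2,\tag{4}$$
so the eigenvalues of $\Sigma_k$ lie in $[0,C_1]$. We shall use twice the inequality
$$\Big|\sqrt{(r^2+r\xi+\zeta)^+}-r\Big|\le|\xi|+\sqrt{|\zeta|},\qquad r\ge0,\quad \xi,\zeta\in\mathbf R.\tag{5}$$
To check it, note that deleting $\zeta$ changes the square root by at most $\sqrt{|\zeta|}$, and that $|\sqrt{x^+}-r|\le|x-r^2|/r$ for $r>0$.

**Lemma 1.** *Let $y\in\mathbf R^d$ and $\theta=re\in\mathbf R^d$, where $r\ge0$ and $|e|=1$. For all $\rho\ge0$ and $w\in[0,1]$, we have $|T(y,\rho)|\le\rho$ and*
$$|T(y,\rho)-\theta|\le|wy-\theta|+2|\rho-r|+2|\langle y-\theta,e\rangle|.$$

*Proof.* We may assume $y\ne0$. The vector $T(y,\rho)$ has the direction of $y$ and length $(\rho\wedge|y|)^2/|y|$. This length is at most $\rho$ and is a 2-Lipschitz function of $\rho$.

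The point of the segment $[0,y]$ nearest to $\theta$ is $T(y,\rho_0)$, where $\rho_0=\sqrt{\langle y,\theta\rangle^+}$. Therefore
$$|T(y,\rho)-\theta|\le|T(y,\rho_0)-\theta|+2|\rho-\rho_0|\le|wy-\theta|+2|\rho-r|+2|\rho_0-r|.$$
Since $\langle y,\theta\rangle=r^2+r\langle y-\theta,e\rangle$, inequality (5) gives $|\rho_0-r|\le|\langle y-\theta,e\rangle|$. ∎

**Lemma 2.** *For every $k\ge1$,*
$$\mathbf E(\rho_k-|\theta_k|)^2\le\frac{Ck^4}{N},\qquad \mathbf E\rho_k^2\le C|\theta_k|^2+\frac{C}{k^2N}.$$

*Proof.* Write $\theta_k=re$ with $r\ge0$, $|e|=1$, and let $p=k^4/N$. For $i=1,2$, put
$$\xi_i=\langle Y'_{ki}+Y''_{ki}-2\theta_k,\,e\rangle,\qquad \zeta_i=\langle Y'_{ki}-\theta_k,\,Y''_{ki}-\theta_k\rangle.$$
Then
$$\rho_k^2=\min_{i=1,2}\,(r^2+r\xi_i+\zeta_i-2p)^+.\tag{6}$$
The four subsample vectors are independent, with mean $\theta_k$ and covariance $\Sigma_k/n$. Hence $\zeta_1$ and $\zeta_2$ are independent and, by (4),
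$$\mathbf E\xi_i^2\le\frac CN,\qquad \mathbf E\zeta_i^2=\frac{\operatorname{tr}(\Sigma_k^2)}{n^2}\le\frac{Ck^5}{N^2}.\tag{7}$$
The first bound follows from (5)–(7):
$$\mathbf E(\rho_k-r)^2\le2\sum_{i=1}^2\mathbf E\big(\xi_i^2+|\zeta_i|+2p\big)\le\frac{C(1+k^{5/2}+k^4)}N.$$

For the second, insert $r\xi_i\le p+r^2\xi_i^2/p$ into (6), and apply $(z-p)^+\le(z^+)^4/p^3$ to $z=\zeta_1\wedge\zeta_2$. This gives
$$\rho_k^2\le r^2\Big(1+\frac{\xi_1^2+\xi_2^2}{p}\Big)+(\zeta_1\wedge\zeta_2-p)^+\le r^2\Big(1+\frac{\xi_1^2+\xi_2^2}{p}\Big)+\frac{\zeta_1^2\zeta_2^2}{p^3}.$$
By (7) and independence, the right-hand side has expectation at most $Cr^2+Ck^{10}/(k^{12}N)$. ∎

**Proposition 1.** *For an integer $1\le L\le N^{1/5}$ and numbers $w_1,\dots,w_L\in[0,1]$, let*
$$R=\sum_{k\le L}\mathbf E|w_kY_k-\theta_k|^2=\sum_{k\le L}\Big[(1-w_k)^2|\theta_k|^2+w_k^2\,\frac{\operatorname{tr}\Sigma_k}{N}\Big].$$
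*Then*
$$\sqrt{\delta(f^*,f)}\le\sqrt R+C\Big(\frac{L^5}{N}+\sum_{j>L^6}c_j^2\Big)^{1/2}.\tag{8}$$

*Proof.* By (4), $\mathbf E\langle Y_k-\theta_k,e\rangle^2\le C_1/N$ for every unit vector $e$. Thus for $k\le L$, Lemmas 1 and 2 give
$$|\theta_k^*-\theta_k|\le|w_kY_k-\theta_k|+\eta_k,\qquad\text{where }\ \mathbf E\eta_k^2\le\frac{Ck^4}N.$$
For $k>L$, the same lemmas give
$$|\theta_k^*-\theta_k|\le\rho_k+|\theta_k|=:\eta_k,\qquad\text{where }\ \mathbf E\eta_k^2\le C|\theta_k|^2+\frac{C}{k^2N}.$$
By Parseval's identity and Minkowski's inequality, $\sqrt{\delta(f^*,f)}\le\sqrt R+(\sum_k\mathbf E\eta_k^2)^{1/2}$. Summing the bounds for $\mathbf E\eta_k^2$ yields (8). ∎

The remaining two lemmas do not involve the estimator. They serve to compare the right-hand side of (8) with $\Delta(g,b)$.

**Lemma 3.** *Let $g\in W_b$ and $\tau>0$. There are $j_0$ and $N_0$ such that $\int u_j^2f\,d\mu\le a_g+\tau$ for all $j\ge j_0$, $N\ge N_0$ and $f\in W_{g,b}$.*

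*Proof.* The substitution $x=\cos t$ turns $d\mu$ into $h(t)\,dt$, with $h>0$ on $(0,\pi)$. Darboux's formula [13, Theorem 8.21.8 and (4.3.3)] states that, for each $t\in(0,\pi)$,
$$u_j(\cos t)\sqrt{h(t)}=\sqrt{\frac2\pi}\,\cos\Big[\Big(j+\frac{\beta+\gamma+1}2\Big)t-\frac{(2\beta+1)\pi}4\Big]+o(1),\qquad j\to\infty.$$
Let $\varphi_j$ be the square of the left-hand side, and $\chi_j$ the square of the main term on the right. Then $\varphi_j-\chi_j\to0$ pointwise, $0\le\chi_j\le2/\pi$, and $\int_0^\pi\chi_j\to1=\int_0^\pi\varphi_j$. By bounded convergence,
$$\int_0^\pi|\varphi_j-\chi_j|=2\int_0^\pi(\chi_j-\varphi_j)^++\int_0^\pi(\varphi_j-\chi_j)\to0.$$
Now
$$\int u_j^2f\,d\mu\le C_1\int_0^\pi|\varphi_j-\chi_j|+\int_0^\pi g(\cos t)\chi_j(t)\,dt+\frac2\pi\int_0^\pi|f-g|(\cos t)\,dt.$$
As $j\to\infty$, the first term tends to zero, and the second tends to $a_g$ by the Riemann–Lebesgue lemma. For every $\lambda>0$, the last integral is at most $C_1\operatorname{mes}\{h<\lambda\}+\sqrt{\varepsilon_N}/\lambda$, where mes is Lebesgue measure. So it tends to zero as $N\to\infty$, uniformly in $f\in W_{g,b}$. ∎

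For fixed $b\in\mathcal B$ and $g\in W_b$, write
$$\sigma=\frac{a_g}N,\qquad\omega_j=\frac{s_j^*}{s_j^*+\sigma},\qquad m=\sum_{j\ge1}\omega_j,\qquad \Delta=\Delta(g,b)=\sigma m.$$
The weights $\omega_j$ are nonincreasing, and $m\le b_1/\sigma=O(N)$.

**Lemma 4.** (a) *For every $f\in W_b$, we have $\sum_{j\ge1}[(1-\omega_j)^2c_j^2+\sigma\omega_j^2]\le\Delta$.*

(b) *We have $m\to\infty$, and $b_{2l}\le4\Delta$ for $l=\lceil2m\rceil$.*

*Proof.* Let $S_k=\sum_{j\ge k}s_j^*$.

(a) If $k=1$ or $s_{k-1}^*>s_k^*$, then $S_k=b_k$. Otherwise we could add a small amount to $s_k^*$, subtracting it from $s_{k-1}^*$ when $k>1$, and obtain an admissible sequence with a larger $k$th tail.

Put $v_0=0$ and $v_j=(1-\omega_j)^2$ for $j\ge1$. The increments $v_k-v_{k-1}$ are nonnegative and, by the above, vanish unless $S_k=b_k$. Hence
$$\sum_{j\ge1} v_jc_j^2=\sum_{k\ge1}(v_k-v_{k-1})\sum_{j\ge k}c_j^2\le\sum_{k\ge1}(v_k-v_{k-1})S_k=\sum_{j\ge1}v_js_j^*.$$
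It remains to note that $v_js_j^*+\sigma\omega_j^2=\sigma\omega_j$.

(b) The sequence with $2k$ terms equal to $b_{2k}/(2k)$, followed by zeros, is admissible. Thus $S_k\ge b_{2k}/2>0$ for all $k$. Consequently every $s_j^*$ is positive, every $\omega_j$ tends to 1, and $m\to\infty$.

For $j\ge l$, monotonicity gives $\omega_j\le m/l\le\frac12$, so $s_j^*=\sigma\omega_j/(1-\omega_j)\le2\sigma\omega_j$. Therefore $b_{2l}\le2S_l\le4\sigma m$. ∎

**3.2. Proof of the main results.**

*Proof of Theorem 2.* Let $f\in W_{g,b}$. All the bounds below are uniform in $f$. We apply Proposition 1 with
$$L=\lceil m^{2/11}\rceil,\qquad w_k=\max_{j\in J_k}\omega_j.$$
Since $m\to\infty$, we have $L^5=o(m)$ and $L^6/l\to\infty$. The first relation shows that $L\le N^{1/5}$ for large $N$ and that $L^5/N=o(\Delta)$. The second, together with (1), the monotonicity of $b$ and Lemma 4(b), gives
$$\sum_{j>L^6}c_j^2\le b_{L^6}=o(b_{2l})=o(\Delta).$$
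So (8) becomes
$$\sqrt{\delta(f^*,f)}\le\sqrt R+o(\sqrt\Delta).\tag{9}$$

Fix $\tau>0$. Since $|J_k|/|J_{k-1}|\to1$ as $k\to\infty$, Lemma 3 provides $k_0\ge1$ such that, for all large $N$,
$$\operatorname{tr}\Sigma_k\le\sum_{j\in J_k}\int u_j^2f\,d\mu\le(1+\tau)\,a_g\,|J_{k-1}|,\qquad k>k_0.$$
For $k\le k_0$ we use $\operatorname{tr}\Sigma_k\le C_1|J_k|$. We also have $w_k\ge\omega_j$ for $j\in J_k$, and $w_k\le\omega_j$ for $j\in J_{k-1}$. Hence, by Lemma 4(a),
$$R\le\sum_{j\ge1}(1-\omega_j)^2c_j^2+(1+\tau)\,\sigma\sum_{j\ge1}\omega_j^2+\frac{C_1k_0^6}{N}\le(1+\tau)\Delta+\frac{C_1k_0^6}N.$$
The last term is $o(\Delta)$ because $N\Delta=a_gm\to\infty$. As $\tau$ is arbitrary, the theorem follows from (9). ∎

*Proof of Theorem 3.* The Jacobi basis was used only in Lemma 3. Under (U), for $f\in W_{g,b}$ and any $\lambda>0$,
$$|a_f-a_g|\le\lambda\sqrt{\varepsilon_N}+C_1\int_{\{|\psi|>\lambda\}}|\psi|\,d\mu.$$
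Thus $a_f\to a_g$ uniformly on $W_{g,b}$, and the uniform convergence in (U) gives the conclusion of Lemma 3. The rest of the proof is unchanged. ∎
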